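\documentclass[letterpaper,aps,prl,amsmath,amssymb,twocolumn]{revtex4}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Ground energies of few-mode Dicke simulators in classical quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the disordered Dicke model with $N$ atoms and $M$ modes of positive
frequency. A randomized classical algorithm finds its total ground energy to
inverse-polynomial precision in time $\exp[O(M^8\log^2N)]$, whenever the
parameters and the inverse frequencies are polynomially bounded. For fixed
$M$, with the usual $1/\sqrt N$ scaling of the couplings and with frequencies
and atomic detunings of order one, the time is polynomial. In that regime
every ground state is also close to a superposition of polynomially many
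states with factorized atoms, and its entanglement is at most logarithmic in
$N$. No spectral gap and no statistical property of the disorder is assumed.
These results follow from a structure theorem for noninteracting qubits
coupled to an arbitrary finite system through a few collective operators. The
same theorem gives a quasi-polynomial algorithm for the central spin problem
with a qubit bath and arbitrary bounded interactions.
\end{abstract}

\maketitle

Atoms in an optical resonator interact through the photons they exchange, and
these interactions can be programmed by moving the atoms. Cavity systems have
therefore been proposed as quantum annealers~\cite{RCV,Torggler,Ye}, which
store the answer to a problem in a ground state. Such proposals raise a
question that does not depend on the annealing schedule: how hard is it for a
classical computer to reach the same energy?

The basic model is due to Dicke~\cite{Dicke}. Its thermodynamics was solved
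by Hepp and Lieb and by Wang and Hioe~\cite{HL}, and disordered multimode
versions were connected to spin glasses in Ref.~\cite{glass}. Rotondo,
Cosentino Lagomarsino and Viola~\cite{RCV} showed that with finitely many
modes the free-energy landscape is that of a Hopfield network. They
conjectured that factorized variational ground states become exact for large
$N$, and they suggested that such simulators have collective computational
abilities. Factorized states do give the limiting energy per atom. They miss
the squeezing and entanglement that are present even without
disorder~\cite{Brandes}. They also do not resolve the \emph{total} energy to
precision $1/\mathrm{poly}(N)$, which is the scale at which computations are
usually encoded in Hamiltonians.

Rigorous algorithms at that scale have been limited to special cases. For
qubits coupled to a central spin, Bansal, Bravyi and Terhal~\cite{BBT} gave
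an approximation scheme that is efficient at fixed relative error. The
product-state methods of Ref.~\cite{BH} likewise address the energy density.
Without atomic detuning the Dicke problem is a classical fixed-rank quadratic
optimization, which is solvable in polynomial time~\cite{AFLS}. Monte Carlo
methods handle the unfrustrated transverse-field Ising model~\cite{Bravyi}.
Kim and Kuwahara~\cite{KK} proved logarithmic entanglement for general fully
connected spin models with mean-field scaling, assuming a unique ground state
and a constant gap. That assumption excludes the superradiant phase and the
critical point. The closest analogues of our results concern baths of free
\emph{fermions}. There Bravyi and Gosset~\cite{BG} found a quasi-polynomial
algorithm based on superpositions of Gaussian states, and polynomial
algorithms have appeared recently~\cite{imp}. Those methods use linear changes
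of the bath modes, which are not available for spins.

In this Letter we show that a controlled \emph{superposition} of factorized
states is exact, and that its terms can be sampled classically. This
determines ground energies to inverse-polynomial precision, at any phase
transition and for any pattern of couplings. The cost is quasi-polynomial for
polylogarithmically many positive-frequency modes and polynomially bounded
parameters. It is polynomial in the regime whose thermodynamics is computed
in Ref.~\cite{RCV}.

We consider the Hamiltonian
\begin{multline}
H=\sum_{k=1}^M\omega_ka_k^\dagger a_k+\sum_{i=1}^N\Delta_i\sigma_i^z\\
+\frac{\Omega}{\sqrt N}\sum_{i,k}g_{ik}(a_k+a_k^\dagger)\sigma_i^x ,
\label{dicke}
\end{multline}
with $\omega_k>0$ and arbitrary real $|g_{ik}|\le1$. The only feature we need
is that the atoms interact solely through a common system. We therefore study
the general star Hamiltonian
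\begin{equation}
H=H_c+\sum_{k=1}^DR_k\otimes A_k,\qquad A_k=\sum_{i=1}^Nh_{ik}.
\label{star}
\end{equation}
Here $H_c$ and $R_k$ are Hermitian operators on a central system of any
finite dimension $d$, and $h_{ik}$ is a traceless Hermitian operator on qubit
$i$. Local fields are included by taking one $R_k$ proportional to the
identity. No commutation or sign condition is imposed. With
$h_i(t)=\sum_kt_kh_{ik}$, we choose units such that
\begin{equation}
\|t\cdot R\|\le|t|,\qquad\|h_i(t)\|\le|t|\qquad(t\in\R^D).
\label{norm}
\end{equation}
Let $E(\cdot)$ denote the lowest eigenvalue. Let $H^T$ be $H$ with the qubits
of a set $T$ deleted, together with all terms that act on them. We call $H$
\emph{$\eta$-bound}, where $0<\eta\le1$, if
\begin{equation}
E(H^T)\ge E(H)+\eta|T|\qquad\text{for every }T.
\label{bind}
\end{equation}
This is a binding energy per atom, and it places no condition on the spectral
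gap. In the Dicke model it is supplied by the detunings. In general it can be
enforced, with inverse-polynomial $\eta$, by adding weak random fields.

\emph{Theorem 1.}--- Given the $h_{ik}$ and $\eta$, there is a random unit
product vector $\phi=\phi_1\otimes\dots\otimes\phi_N$ with the following
property. For every central system such that (\ref{norm}) and (\ref{bind})
hold, and every normalized ground state $\psi$ of (\ref{star}), there is a
random vector $\chi$ of the central system with
\begin{equation}
\begin{gathered}
\psi=\E[\chi\otimes\phi],\\
\|\chi\|\le W=(2N/\eta)^{CD^8\log(2D/\eta)} .
\end{gathered}
\label{rep}
\end{equation}
The constant $C$ is absolute.

Neither $W$ nor the law of $\phi$ depends on the central system. By Maurey's
sampling argument~\cite{Maurey}, an average of $J$ independent copies of
$\chi\otimes\phi$ has mean square error at most $W^2/J$. Hence $\psi$ is
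within $\delta$ of a sum of $\lceil W^2/\delta^2\rceil$ factorized terms.
Moreover, the Schmidt coefficients between any set of qubits and the rest sum
to at most $W$, so the entanglement entropy is at most $2\log W$.

The vectors $\chi$ never have to be computed, since one can diagonalize $H$
on the span of the sampled product states. We say that an algorithm
\emph{solves $H$ to precision} $\epsilon\in(0,1]$ if, with probability at
least $2/3$, it returns a state $\sum_j\chi_j\otimes\phi_j$ of energy at most
$E(H)+\epsilon$, together with that energy. Polynomial factors in the bit
length of the input are omitted throughout.

\emph{Theorem 2.}--- A randomized classical algorithm solves every
Hamiltonian (\ref{star}) obeying (\ref{norm}) to precision $\epsilon$ in time
\begin{equation}
\mathrm{poly}(d)\,\exp\!\big[O\big(D^8\log^2(2ND/\epsilon)\big)\big].
\label{time}
\end{equation}
If (\ref{bind}) is known to hold, time $\mathrm{poly}(d,W,1/\epsilon)$
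suffices.

The case $d=2$, $D=4$ contains every two-qubit Hamiltonian with bounded terms
on a star graph, which is the problem of Ref.~\cite{BBT}. For the Dicke model
we obtain the following.

\emph{Theorem 3.}--- (a) Suppose that $N$, $M$, $1/\epsilon$, $|\Omega|$,
$|\Delta_i|$, $\omega_k$ and $1/\omega_k$ are at most $n$, where $n\ge2$.
Then (\ref{dicke}) can be solved to precision $\epsilon$ in time
\begin{equation}
\exp\!\big[O(M^8\log^2n)\big].
\label{dtime}
\end{equation}
(b) Fix $M$ and $c\ge1$, and suppose that $|\Omega|\le c$ and
$\omega_k,|\Delta_i|\in[1/c,c]$. Then the time is
$\mathrm{poly}(N,1/\epsilon)$. Every normalized ground state equals
$\E[\chi\otimes\phi]$, with $\phi$ a unit product state of the atoms and
$\|\chi\|\le\mathrm{poly}(N)$. Every set of atoms has entanglement entropy
$O(\log 2N)$. These bounds are uniform in the $g_{ik}$.

Complete proofs are in the supporting material. The idea is as follows.
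Replace the collective operators $A$ by a vector of numbers $u$, and put
$K_u=H_c+u\cdot R-E(H)$. The variational principle gives $K_u\ge0$ on the
convex set of values $u$ attained by product states. When $K_u$ is
invertible, the Schr\"odinger equation reads
\begin{equation}
\psi=-K_u^{-1}\,R\cdot(A-u)\,\psi .
\label{idea}
\end{equation}
Cauchy's formula writes each component of $A-u$ as an average of its own
exponentials, and these are product operators. Iterating (\ref{idea}) thus
generates a random walk on product operators, much as in auxiliary-field
Monte Carlo~\cite{AFMC}.

The weights of such a walk normally grow exponentially. Here the positivity
of $K_w$ at points $w$ near $u$ bounds $R$ in terms of $K_u$. We choose $u$
adaptively, using a barrier function from interior-point
optimization~\cite{NN}, and then the suitably measured weight \emph{decreases}
at each step. This continues until $u$ is so close to the boundary that
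single spins are resolved. At that point the accumulated operator damps one
level of some of the spins. After enough damping these spins factorize, and
we repeat the argument for the others. A volume estimate, of the kind used in
the ellipsoid method, bounds the number of repetitions.

These results limit what an annealer can gain. Measurements of the atoms in a
product basis can be sampled from the returned state in time polynomial in
its size, because all marginals are explicit. Consider any scheme that
encodes its answer in such measurements on all states within $\epsilon$ of
the ground energy of (\ref{dicke}). It can be replaced by a classical
computation with the cost given in Theorem~3, whatever annealing path the
device would have followed.

The restriction on the number of modes is necessary. Given a graph, assign
one mode to each edge, with couplings $+1$ and $-1$ to its endpoints. Set
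$\Delta_i=0$, $\omega_k=1$ and $\Omega=\sqrt N$. The ground energy is then
$-4$ times the size of the maximum cut. Adding uncoupled atoms shows that the
problem is NP-hard for $M\le N^\alpha$, for any fixed $\alpha>0$. For
$M=N^{o(1)}$ and $n=\mathrm{poly}(N)$, Eq.~(\ref{dtime}) gives time
$\exp(N^{o(1)})$. That case cannot be NP-hard unless all of NP has randomized
subexponential algorithms.

The scope of the theorems should be kept in mind. They concern ground states,
and say nothing about real-time or thermal behaviour. The number-partitioning
proposals of Refs.~\cite{RCV,Ye} use the opposite sign of the cavity
detuning. Their target is not a ground state of (\ref{dicke}), and they are
not covered. Our exponents are far too large for practical use. Finally, we
have not shown that (\ref{time}) can be made polynomial for fixed $D$ and
arbitrary couplings.

In conclusion, the factorized ansatz for the few-mode Dicke model becomes
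exact once superpositions of controlled weight are allowed, and suitable
terms can be generated classically. With positive frequencies and
polynomially bounded parameters, the ground energy can be exponentially hard
to compute only if the number of modes is large.

\onecolumngrid
\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{Ground energies of few-mode Dicke simulators in classical
quasi-polynomial time\\ supporting material}

The three sections below prove Theorems 1, 2 and 3. The only nonelementary
input is the theory of self-concordant barriers, quoted as (B1)--(B4).

\section{Derivation of Equation (\ref{rep})}

Put $K=H-E(H)$, so that $K\ge0$ and $K\psi=0$. We fix the constants
\begin{equation}
r=100D,\qquad m=2r^2,\qquad\gamma_0=\frac1{128\,rmD^2},\qquad L=\log2N,\qquad
s=\Big\lceil\frac{16DL}{m\gamma_0}\Big\rceil=O(D^4L).
\end{equation}
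Let $G=H_c-E(H_c)+1$ and $\|\chi\|_G=\|G^{1/2}\chi\|\ge\|\chi\|$. We use the
same symbol for the induced operator norm.

The construction proceeds in stages. Each stage starts from a nonempty set
$T$ of qubits that have not yet been factorized. Steps 1--6 describe one
stage. In them the index $i$ runs over $T$, and $A_k$ stands for
$\sum_{i\in T}h_{ik}$.

\medskip
\emph{1. The region of positivity.}--- For $u\in\R^D$ let
$K_u=H^T-E(H)+u\cdot R$. This operator acts on the central system and on the
qubits outside $T$, and
\begin{equation}
K=K_u+R\cdot(A-u).
\label{split}
\end{equation}
Both $K$ and $K_0$ differ from $G-1$ by at most $2DN$ in norm. Also
$K_0\ge\eta|T|$ by (\ref{bind}). Hence
\begin{equation}
K\le2DN\,G,\qquad K_0\le2DN\,G,\qquad G\le(4DN/\eta)K_0,\qquad
\|\psi\|_G^2\le3DN .
\label{G}
\end{equation}

For a product density matrix $\rho=\bigotimes_i\rho_i$ let $u(\rho)=\Tr\rho A$.
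Convex combinations of such states will always be taken site by site, so that
$u(\rho)$ is affine. Its range $Z$ is compact, convex and symmetric about $0$,
with $\max_{w\in Z}t\cdot w=\sum_i\|h_i(t)\|$. Let $U$ be the convex hull of
$Z$ and the Euclidean ball of radius $\eta|T|$ about $0$.

Averaging $K\ge0$ over $\rho$ gives $K_w\ge0$ for $w\in Z$. On the ball the
same inequality follows from (\ref{norm}) and $K_0\ge\eta|T|$. Therefore
\begin{equation}
0\le K_w\le2K_0\qquad(w\in U),
\label{pos}
\end{equation}
where the upper bound uses $K_w+K_{-w}=2K_0$. Since $K_0>0$, the operator
$K_w$ is invertible in the interior of $U$.

\medskip
\emph{2. The barrier.}--- On the interior of $U$ define
$b(w)=\log\mathrm{vol}\,(U-w)^\circ-\log\mathrm{vol}\,U^\circ$, where $\circ$
denotes the polar body. This is the universal barrier of Ref.~\cite{NN}. It
is smooth, strictly convex and even, it diverges at the boundary, and its
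minimum is $b(0)=0$. Write
\[
|v|_u=\big(v\cdot\nabla^2b(u)\,v\big)^{1/2},\qquad
|t|_u^*=\max_{|v|_u\le1}t\cdot v,\qquad
b(w|u)=b(w)-b(u)-\nabla b(u)\cdot(w-u).
\]
The function $b$ is a self-concordant barrier with parameter $D$~\cite{LY}.
This has the following standard consequences~\cite{Nesterov}. In them $u$ is
an interior point, $y=\nabla b(u)$ and $x=|w-u|_u$.
\begin{itemize}
\item[(B1)] If $|v|_u<1$, then $u+v$ is an interior point of $U$.
\item[(B2)] $|y|_u^*\le\sqrt D$, and $y\cdot(w-u)\le D$ for all $w\in U$.
\item[(B3)] For interior $w$, $(\nabla b(w)-y)\cdot(w-u)\ge x^2/(1+x)$ and
$b(w|u)\ge x-\log(1+x)$.
\item[(B4)] If $x<1$, then $(1-x)|v|_u\le|v|_w\le|v|_u/(1-x)$ for all $v$.
\end{itemize}
From these we derive four inequalities:
\begin{align}
|w-u|_u&\le4D-y\cdot(w-u)&&(w\in U),\label{cap}\\
b(\lambda u+(1-\lambda)w)&\le b(u)+D\log(1/\lambda)&&(w\in U,\ 0<\lambda\le1),
\label{mix}\\
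\pm v\cdot R&\le|v|_u\,K_u&&(v\in\R^D),\label{rel}\\
K_u&\le e^{1+b(w|u)}K_w&&(w\text{ interior}).\label{move}
\end{align}

For (\ref{cap}), let $w'$ be the midpoint of $u$ and $w$. By (B2),
$\nabla b(w')\cdot(w-u)\le2D$. By (B3),
$(\nabla b(w')-y)\cdot(w-u)\ge x^2/(2+x)\ge x-2$. Subtracting gives the claim.
Inequality (\ref{mix}) is (B2) integrated along the segment from $u$ to $w$.
Inequality (\ref{rel}) follows from (B1) and (\ref{pos}).

For (\ref{move}), take $w\ne u$ and let the ray from $u$ through $w$ leave
$U$ at $u+(w-u)/p$, where $0<p<1$. Then $K_w\ge(1-p)K_u$ by (\ref{pos}). By
(B1), the second derivative of $\lambda\mapsto b(u+\lambda(w-u))$ is at least
$(1/p-\lambda)^{-2}$. Integrating twice gives $b(w|u)\ge-\log(1-p)-p$, which
proves (\ref{move}).

\medskip
\emph{3. A potential on product operators.}--- For an invertible product
operator $O=\bigotimes_iO_i$ define
\begin{equation}
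f_O(\rho)=\tfrac12\log\Tr(O\rho O^\dagger),\qquad
\Psi(O)=\max_\rho\big[f_O(\rho)-m\,b(u(\rho))\big].
\end{equation}
The maximum is over product density matrices, with $b=+\infty$ on the
boundary. The function $f_O$ is concave. A maximizer $\rho^*$ exists, and the
interior point $u=u(\rho^*)$ is unique because $b$ is strictly convex. We
call $u$ the \emph{center} of $O$, and again write $y=\nabla b(u)$. Moving
$\rho^*$ slightly toward any product state $\rho$ gives
\begin{equation}
f_O(\rho)\le f_O(\rho^*)+m\,y\cdot(u(\rho)-u).
\label{opt}
\end{equation}

Call $O$ \emph{normalized} if $\|O_i\|=1$ for all $i$. Then $f_O\le0$, with
equality at the product $\pi$ of rank-one top eigenprojectors of the $|O_i|$.
Use the trial state $\rho_i=(1-\frac1{2N})\pi_i+\frac1{4N}I$ and apply
(\ref{mix}) at the origin. This gives
\begin{equation}
\Psi(O)\ge-1-mDL\qquad(O\text{ normalized}).
\label{low}
\end{equation}
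The maximally mixed state in (\ref{opt}) gives $y\cdot u\le N$. So
$|u|_u\le4D+N$ by (\ref{cap}), and (B1) yields
\begin{equation}
u\in(1-\kappa)U,\qquad K_u\ge\kappa\eta,\qquad\kappa=1/(4D+N+1).
\label{inside}
\end{equation}
Finally, we measure the size of a single spin, as seen from $u$, by
\[
\nu(t)=\max_i\|h_i(t)\|,\qquad\gamma=\max\{\nu(t):|t|_u^*\le1\}.
\]

\medskip
\emph{Lemma 1.}--- Let $O$ have center $u$, and suppose $\gamma\le\gamma_0$.
Let $X=t\cdot(A-u)$ with $|t|_u^*\le1$, and let $z\in\mathbb C$ with $|z|=r$.
If $u'$ is the center of $Oe^{zX}$, then
\[
\Psi(Oe^{zX})\le\Psi(O)+2-b(u'|u).
\]

\emph{Proof.} We first bound variances. For $|t'|_u^*\le1$ put
$Q_\pm=4D-(y\pm t')\cdot(A-u)$. These operators are sums of single-site
terms. By (\ref{cap}) they are nonnegative on product states, so $Q_\pm\ge0$.
Each is therefore a nonnegative constant plus a sum of single-site operators
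$q_i\ge0$, with $\|q_i\|=2\|h_i(y\pm t')\|\le4\gamma_0\sqrt D$. In a product
state this gives $\Var Q_\pm\le4\gamma_0\sqrt D\,\langle Q_\pm\rangle$. Since
$t'\cdot(A-u)=(Q_--Q_+)/2$, every product state $\rho$ with $u(\rho)=w$
satisfies
\begin{equation}
\Var_\rho(t'\cdot A)\le4\gamma_0\sqrt D\,\big(4D-y\cdot(w-u)\big)
\le16\gamma_0D^{3/2}\big(1+|w-u|_u\big).
\label{var}
\end{equation}

Let $\rho$ be a maximizer for $Oe^{zX}$. For $0\le\lambda\le1$ let
$\rho^\lambda$ be the product state proportional to
$e^{\lambda zX}\rho\,e^{\lambda\bar zX}$, and let $w_\lambda=u(\rho^\lambda)$.
Thus $w_0=u'$. For Hermitian $Y$,
\[
\Big|\frac{d}{d\lambda}\langle Y\rangle\Big|
=\big|2\,\mathrm{Re}\big[z(\langle YX\rangle-\langle Y\rangle\langle X\rangle)\big]\big|
\le2r\sqrt{\Var Y\,\Var X}.
\]
Taking $Y=t'\cdot A$ and using (\ref{var}), we find
$|dw_\lambda/d\lambda|_u\le\zeta(1+|w_\lambda-u|_u)$, where
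$\zeta=32r\gamma_0D^{3/2}=1/(4m\sqrt D)$. Put $x=|u'-u|_u$. Gronwall's
inequality gives $|w_\lambda-u'|_u\le2\zeta(1+x)$.

By the definition of $f$,
\[
f_{Oe^{zX}}(\rho)=f_O(\rho^1)+\mathrm{Re}\,z\int_0^1t\cdot(w_\lambda-u)\,d\lambda .
\]
We bound the first term by (\ref{opt}) and (B2), and subtract $m\,b(u')$:
\[
\Psi(Oe^{zX})\le\Psi(O)-m\,b(u'|u)+rx+2\zeta(r+m\sqrt D)(1+x)
\le\Psi(O)-m\,b(u'|u)+(r+1)x+1 .
\]
For $0\le a\le1/2$ and $x\ge0$ one has
$ax-x+\log(1+x)\le-a-\log(1-a)\le a^2$. Take $a=(r+1)/(m-1)$ and use (B3).
This gives $(r+1)x-(m-1)\,b(u'|u)\le(r+1)^2/(m-1)\le1$, which proves the lemma.
\hfill$\square$

\medskip
\emph{4. Square roots and damping.}--- The next two lemmas handle the case in
which $\gamma$ is not small.

\medskip
\emph{Lemma 2.}--- Let $O$ be normalized with center $u$, and let
$O'=|O|^{1/2}$ have center $u'$. Then
\[
\Psi(O')+\log\|K_u^{1/2}K_{u'}^{-1/2}\|\le\Psi(O)+mD .
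\]

\emph{Proof.} Let $\rho'$ be a maximizer for $O'$. Put
$\rho_i=(\rho_i'+\pi_i)/2$ and $w=u(\rho)=(u'+u(\pi))/2$. The inequality
$(1+|O_i|^2)/2\ge|O_i|$ gives $f_O(\rho)\ge f_{O'}(\rho')$. By (\ref{mix}),
$b(w)\le b(u')+D\log2$. With (\ref{opt}) we obtain
\[
\Psi(O')\le f_O(\rho)-m\,b(w)+mD\log2\le\Psi(O)-m\,b(w|u)+mD\log2 .
\]
Next apply (\ref{opt}) to $O'$ with the trial state $\pi$. It gives
$\nabla b(u')\cdot(u(\pi)-u')\ge0$, so $|u(\pi)-u'|_{u'}\le4D$ by (\ref{cap}).
Hence $K_w\le(1+2D)K_{u'}$ by (\ref{rel}), and
$K_u\le(1+2D)e^{1+b(w|u)}K_{u'}$ by (\ref{move}). The lemma follows because
$\frac12+\frac12\log(1+2D)\le(1-\log2)mD$. \hfill$\square$

\medskip
\emph{Lemma 3.}--- Let $O$ be normalized with center $u$, and let $O_i$ have
singular values $1$ and $e^{-2\beta_i}$. If
$|\tau|_u^*\le1/\max\{1,\gamma\}$, then
\[
\sum_i\big(m\|h_i(\tau)\|-\beta_i\big)_+\le5mD,\qquad|\tau|\le6D/\eta .
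\]

\emph{Proof.} Fix a subset $\mathcal I\subset T$. For $i\in\mathcal I$ let
$\rho_i$ project onto a lowest eigenvector of $h_i(y)$. For the other sites
let $\rho_i=\pi_i$. Then $f_O(\rho)\ge-2\sum_{\mathcal I}\beta_i$ and
$y\cdot u(\rho)\le\sum_i\|h_i(y)\|-2\sum_{\mathcal I}\|h_i(y)\|$. By (B2),
$\sum_i\|h_i(y)\|\le y\cdot u+D$. Insert these bounds in (\ref{opt}), use
$f_O(\rho^*)\le0$, and optimize over $\mathcal I$. The result is
\begin{equation}
\sum_i\big(m\|h_i(y)\|-\beta_i\big)_+\le mD/2 .
\label{cool}
\end{equation}

For $|t|_u^*\le1$, inequality (\ref{cap}) implies
\begin{equation}
\max_{w\in U}(y\pm t)\cdot w\le(y\pm t)\cdot u+4D .
\label{supp}
\end{equation}
Take $t=\tau$, restrict $w$ to $Z$, and add the inequalities for the two
signs. With the triangle inequality this gives
\[
2\sum_i\max\{\|h_i(y)\|,\|h_i(\tau)\|\}\le2y\cdot u+8D\le2\sum_i\|h_i(y)\|+8D .
\]
So $\sum_i(\|h_i(\tau)\|-\|h_i(y)\|)_+\le4D$. Together with (\ref{cool}) this
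proves the first claim.

For the second claim, restrict $w$ in (\ref{supp}) to the ball and recall
that $u\in Z$. Then $\eta|T|\,|y\pm t|\le2\gamma\sqrt D\,|T|+4D$. Hence
$|t|\le6D\max\{1,\gamma\}/\eta$ whenever $|t|_u^*\le1$. \hfill$\square$

\medskip
\emph{5. The random walk.}--- We maintain a random triple $(B,S,O)$ such that
\begin{equation}
\psi=\E[B\otimes SO]\,\psi .
\label{inv}
\end{equation}
Here $B$ acts on the central system and on the qubits outside $T$. The
operators $S$ and $O$ are invertible product operators on $T$, with
$\|S_i\|\le1$ and $O$ normalized. All three start at the identity. With $u$
the center of $O$, set
\[
\Phi=\log\|K_0^{1/2}BK_u^{-1/2}\|+\Psi(O).
\]
Initially $u=0$ and $\Phi=0$. There are two kinds of move.

An \emph{expansion} is allowed when $\gamma\le\gamma_0$. It uses any pair of
dual bases $(e_k)$, $(t_k)$ of $\R^D$ with $|e_k|_u\le2$ and $|t_k|_u^*\le1$.
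Put $X_k=t_k\cdot(A-u)$. Draw $k$ uniformly from $\{1,\dots,D\}$ and $z$
uniformly from the circle $|z|=r$. Cauchy's formula gives
$X_k=\E_z[z^{-1}e^{zX_k}]$. So (\ref{split}) and $K\psi=0$ imply
\begin{equation}
\psi=\E_{k,z}\Big[-\frac Dz\,K_u^{-1}(e_k\cdot R)\otimes e^{zX_k}\Big]\psi .
\label{cauchy}
\end{equation}
Write $Oe^{zX_k}=cO'$, with $O'$ normalized and $c$ a scalar. Replace $O$ by
$O'$ and $B$ by $-(Dc/z)BK_u^{-1}(e_k\cdot R)$. This preserves (\ref{inv}).
Note that $\Psi(O')+\log|c|=\Psi(Oe^{zX_k})$. By (\ref{rel}), (\ref{move})
and Lemma~1, the change in $\Phi$ is at most
\[
\log(2D/r)+\tfrac12\big(1+b(u'|u)\big)+2-b(u'|u)\le-1 .
\]

A \emph{splitting} is allowed when there is a vector $\tau$ with
$|\tau|_u^*\le1/\max\{1,\gamma\}$ and $\nu(\tau)\ge\gamma_0/4$. Such a vector
exists whenever $\gamma\ge\gamma_0/4$. The move records $\tau$. It replaces
$S$ by $SO|O|^{-1/2}$ and $O$ by $|O|^{1/2}$, and leaves $B$ unchanged. This
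preserves (\ref{inv}). By Lemma~2 it raises $\Phi$ by at most $mD$.

At least one move is always allowed. We fix a measurable rule for choosing
moves which does not refer to the central system. An explicit rule is given
in the next section. The stage ends at the $s$-th splitting. By (\ref{low}),
after $j$ expansions every run satisfies
\begin{equation}
\|K_0^{1/2}BK_u^{-1/2}\|\le e^{mD(s+L)+1-j},\qquad
\|B\|_G\le4DN\eta^{-1/2}e^{mD(s+L)+1-j}.
\label{weight}
\end{equation}
The second bound follows from the first by (\ref{G}) and (\ref{pos}).

A run that is unfinished after $l$ moves has $j\ge l-s$. Its contribution to
(\ref{inv}) thus tends to zero uniformly as $l\to\infty$. By dominated
convergence, (\ref{inv}) holds for the final triples, with $B=0$ on runs that
never finish.

\medskip
\emph{6. The outcome of a stage.}--- Let $\tau_1,\dots,\tau_s$ be the
recorded vectors. Put $P_i=S_iO_i$ and $x_i=m\sum_{l=1}^s\|h_i(\tau_l)\|$.
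Choose a set $F\subset T$ that contains every $i$ with $x_i\ge2L$ and no $i$
with $x_i<L$. Let $T'=T\setminus F$.

First we bound the trace norms of the $P_i$ on $F$. The $l$-th splitting
multiplies $|\det S_i|$ by $e^{-\beta_{il}}$, where $\beta_{il}$ is the value
of $\beta_i$ at that move. Both singular values of $P_i$ are at most one, so
$\|P_i\|_1\le1+|\det P_i|\le1+e^{-\sum_l\beta_{il}}$. Put
$\xi_i=\sum_l(m\|h_i(\tau_l)\|-\beta_{il})_+$. For $i\in F$ it follows that
$\|P_i\|_1\le e^{\xi_i}(1+e^{-L})$. Lemma~3 now gives
\begin{equation}
\prod_{i\in F}\|P_i\|_1\le e^{5mDs+1}.
\label{nuc}
\end{equation}

Next we show that the stage makes progress. Let $\theta=\eta\gamma_0/(48D^2)$.
Let $\mathcal B(T)\subset\R^D$ consist of the ball of radius $\theta$ and all
vectors $(\Tr\rho_ih_{ik})_{k\le D}$, with $i\in T$ and $\rho_i$ a qubit
state. Let $V(T)$ be the largest absolute determinant of $D$ vectors from
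$\mathcal B(T)$. By (\ref{norm}), $\theta^D\le V(T)\le1$. We claim that
\begin{equation}
V(T')\le V(T)/2 .
\label{vol}
\end{equation}

Every $v\in\mathcal B(T')$ satisfies
$s^{-1}\sum_l|\tau_l\cdot v|\le\gamma_0/(8D)$. For the qubits this follows
from $x_i<2L$ and the choice of $s$. For the ball it follows from
$|\tau_l|\le6D/\eta$. Let $v_1,\dots,v_D$ attain $V(T')$. By Cramer's rule,
each vector of $\mathcal B(T)$ has coordinates of size at most $V(T)/V(T')$
in this basis. For each $l$, some $v\in\mathcal B(T)$ has
$\tau_l\cdot v=\nu(\tau_l)\ge\gamma_0/4$. Therefore
\[
\frac{\gamma_0}4\le\frac{V(T)}{V(T')}\sum_{k=1}^D|\tau_l\cdot v_k|
\qquad(l=1,\dots,s).
\]
Averaging over $l$ proves (\ref{vol}).

\medskip
\emph{7. Combining the stages.}--- Start with all qubits in $T$, and after
each stage run an independent stage on $T'$. By (\ref{vol}), the empty set is
reached after at most $D\log_2(1/\theta)=O(D\log(2D/\eta))$ stages.

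We prove by induction on $|T|$ that $\psi=\E[\chi_T\otimes\phi_T]$, where
$\phi_T$ is a unit product vector on $T$ and $\chi_T$ is a vector of all the
other systems. For empty $T$ take $\chi_T=\psi$. Otherwise, insert the
representation for $T'$ on the right of (\ref{inv}), conditionally on the
outcome of the stage. For $i\in F$, the singular value decomposition writes
$P_i$ as $\|P_i\|_1$ times an average of operators
$|\phi_i\rangle\langle\phi_i'|$ between unit vectors. Draw these
independently, and set
\[
\phi_T=\phi_F\otimes\frac{P_{T'}\phi_{T'}}{\|P_{T'}\phi_{T'}\|},\qquad
\chi_T=\|P_{T'}\phi_{T'}\|\,\Big(\prod_{i\in F}\|P_i\|_1\Big)\,
B\,\langle\phi_F'|\chi_{T'}\rangle .
\]
On runs that never finish, take $\chi_T=0$ and any fixed $\phi_T$. This
completes the induction.

The operator $G$ acts only on the central system. So (\ref{weight}) and
(\ref{nuc}) give $\|\chi_T\|_G\le W_1e^{-j}\|\chi_{T'}\|_G$, where
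\[
W_1=4DN\eta^{-1/2}e^{6mDs+mDL+2}=(2N/\eta)^{O(D^7)}.
\]
Multiplying over the stages and using (\ref{G}), we obtain
\begin{equation}
\psi=\E[\chi\otimes\phi],\qquad\|\chi\|_G\le We^{-j},
\label{final}
\end{equation}
where $j$ now counts the expansions in all stages. The operators $B$ play no
role in generating $\phi$. Its law therefore depends only on the $h_{ik}$ and
$\eta$. This proves Theorem~1.

The construction also applies to a vector $\psi$ that is not a ground state.
Equation (\ref{cauchy}) then has the additional term $K_u^{-1}K\psi$. Each
expansion adds a remainder $(BK_u^{-1}\otimes SO)K\psi$ to (\ref{inv}). By
(\ref{G}), (\ref{inside}) and (\ref{weight}), the $G$-norms of the remainders
along one stage sum to at most $2W_1(\kappa\eta)^{-1/2}\|K\psi\|$. Each
earlier stage multiplies this by at most $W_1$. After increasing $C$, we have
for every vector $\psi$
\begin{equation}
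\big\|\psi-\E[\chi\otimes\phi]\big\|\le W\|K\psi\|,\qquad
\|\chi\|\le W\|\psi\|_G .
\label{robust}
\end{equation}

\section{Derivation of Equation (\ref{time})}

\emph{Computing a move.}--- Assume (\ref{bind}) and put $n=2ND/\eta$. In
polar coordinates,
\[
e^{b(w)}\propto\int_{|t|=1}\Big(\max\Big\{\sum_{i\in T}\|h_i(t)\|,\ \eta|T|\Big\}
-t\cdot w\Big)^{-D}dt .
\]
For $w\in(1-\kappa/2)U$, the expression in parentheses lies between
$\kappa\eta/2$ and $2N$, and it is $2N$-Lipschitz in $t$. Quadrature on
$n^{O(D)}$ points thus gives $b$, $\nabla b$ and $\nabla^2b$ on this set, to
any fixed inverse power of $n$. The eigenvalues of $\nabla^2b$ there are at
most $n^{O(1)}$ by the same formula, and at least $N^{-2}$ by (B1).

To locate the center $u$ of $O$, consider
\[
\Psi(O;w)=\max_\rho\big[f_O(\rho)-m\nabla b(w)\cdot(u(\rho)-w)\big]-m\,b(w).
\]
The maximization separates into concave problems on single Bloch balls. The
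trial state $\rho^*$ gives $\Psi(O;w)\ge\Psi(O)+m\,b(u|w)$, while (\ref{opt})
gives $\Psi(O;u)=\Psi(O)$. The function $\Psi(O;\cdot)$ is
$n^{O(1)}$-Lipschitz on $(1-\kappa/2)U$, and $u$ satisfies (\ref{inside}). A
search over $n^{O(D)}$ grid points therefore finds $w$ with
$\Psi(O;w)\le\Psi(O)+1$. By (B3), $|u-w|_w\le1/50$. By (B4), we obtain a
matrix $\Gamma$ with $\Gamma\le\nabla^2b(u)\le2\Gamma$.

Now maximize $\nu(t)$ subject to $t\cdot\Gamma^{-1}t\le1$. This requires one
singular value computation for each qubit. The maximum $\tilde\gamma$
satisfies $\tilde\gamma\le\gamma\le\sqrt2\,\tilde\gamma$. If
$\tilde\gamma\le\gamma_0/2$, expand with a $\Gamma$-orthonormal basis $(e_k)$.
Otherwise split with $\tau=\gamma_0t/(2\tilde\gamma)$, where $t$ is the
maximizer. In both cases the move is allowed, and it costs $n^{O(D)}$
operations.

The conditions on the moves and on $F$ leave constant factors to spare. These
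choices can thus be made from rounded data without affecting (\ref{final}).
The remaining operations act on $2\times2$ matrices whose condition numbers
are at most exponential in the number of moves. Rounding their results
changes $\E[\chi\otimes\phi]$ by at most $W^{O(1)}$ times the rounding error.
A number of bits polynomial in $\log(W/\epsilon)$ and in the number of moves
is therefore sufficient.

\medskip
\emph{The variational step.}--- Draw $J$ independent samples $\phi^{(l)}$.
Discard a run as soon as it exceeds $j_0$ expansions. Let
$\bar\psi=J^{-1}\sum_l\chi^{(l)}\otimes\phi^{(l)}$, with discarded runs
contributing zero. By (\ref{final}),
\[
\E\|\bar\psi-\psi\|_G^2\le W^2/J+W^2e^{-2j_0}.
\]
This is at most $\epsilon/(100DN)$ for suitable $J=O(DNW^2/\epsilon)$ and
$j_0=O(\log J)$. With probability at least $9/10$ we then have
$\|\bar\psi-\psi\|_G^2\le\epsilon/(10DN)$. In that event
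$\|\bar\psi\|^2\ge2/5$. Moreover, by $K\psi=0$ and (\ref{G}),
\[
\langle\bar\psi|K|\bar\psi\rangle
=\langle\bar\psi-\psi|K|\bar\psi-\psi\rangle\le\epsilon/5 .
\]
So $\mathbb C^d\otimes\mathrm{span}\{\phi^{(l)}\}$ contains a state of energy
at most $E(H)+\epsilon/2$.

Overlaps and matrix elements of $H$ between product vectors are computable in
polynomial time. After rounding the samples to rational product vectors, we
remove linear dependences exactly and solve a generalized eigenvalue problem
of size at most $dJ$. The total time is $\mathrm{poly}(d,W,1/\epsilon)$.

\medskip
\emph{Removing the binding assumption.}--- Let $\epsilon'=\epsilon/(4N)$ and
$\tilde H=H+\sum_i\mu_i\sigma_i^z$. Choose the $\mu_i$ independently and
uniformly among $10N+1$ equally spaced values from $-\epsilon'$ to
$\epsilon'$. Then $\|\tilde H-H\|\le\epsilon/4$, so it suffices to solve
$\tilde H$ to precision $\epsilon/2$.

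Fix $i$ and condition on the other fields. Combine a ground state of
$\tilde H^{\{i\}}$ with the two eigenstates of $\sigma_i^z$. The resulting
energies are $E(\tilde H^{\{i\}})\pm(\mu_i+c_i)$, where $c_i$ does not depend
on $\mu_i$. At most one value of $\mu_i$ has $|\mu_i+c_i|<\epsilon'/(10N)$.
With probability at least $9/10$ it follows that
$E(\tilde H^{\{i\}})\ge E(\tilde H)+\epsilon'/(10N)$ for all $i$.

For $i\in T$, putting the qubits of $T\setminus\{i\}$ in the maximally mixed
state shows that $E(\tilde H^T)\ge E(\tilde H^{\{i\}})$. Hence $\tilde H/4$
satisfies (\ref{star})--(\ref{bind}) with $D+1$ couplings and
$\eta=\epsilon/(160N^3)$. Substituting this value in $W$ gives (\ref{time}).
The total success probability is at least $4/5$. This proves Theorem~2.

\section{Derivation of Equation (\ref{dtime})}

\emph{Truncating the photon number.}--- The Hamiltonian (\ref{dicke}) is
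bounded below and has compact resolvent. Let $\psi$ be a normalized ground
state, and note that $E(H)\le0$. Put $\omega=\min_k\omega_k$,
$\Delta=\sum_i|\Delta_i|$ and $\Lambda=|\Omega|M\sqrt N$. Let $p_\ell$ be the
norm of the component of $\psi$ with $\ell$ photons in total. Projecting the
eigenvalue equation on that sector gives
\[
(\omega\ell-\Delta)\,p_\ell\le\Lambda\sqrt{\ell+1}\,(p_{\ell-1}+p_{\ell+1}).
\]
Let $\ell_1=\lceil1+2\Delta/\omega+200\Lambda^2/\omega^2\rceil$. For
$\ell\ge\ell_1$ we get $p_\ell\le(p_{\ell-1}+p_{\ell+1})/5$. Hence
$\sup_{l\ge\ell}p_l\le\frac25\sup_{l\ge\ell-1}p_l$, and so
$p_\ell\le2^{\ell_1-\ell}$.

Let $\Pi$ project onto at most $\ell_0=\ell_1+q$ photons, where $q\ge1$. Put
$\psi'=\Pi\psi$, and let $H'$ be the compression of $H$ to the range of $\Pi$.
Then
\begin{equation}
\|\psi-\psi'\|\le2^{-q},\qquad
\|(H'-E(H))\psi'\|\le\Lambda\sqrt{\ell_0+1}\,2^{-q},\qquad
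0\le E(H')-E(H)\le2\Lambda\sqrt{\ell_0+1}\,2^{-q}.
\label{trunc}
\end{equation}
The operator $H'$ has the form (\ref{star}), with $D=M+1$ and
$d\le(\ell_0+1)^M$. For $k\le M$ take $R_k=\Pi(a_k+a_k^\dagger)\Pi/\sqrt N$
and $h_{ik}=\Omega g_{ik}\sigma_i^x$, so that $\|R_k\|\le2\sqrt{\ell_0/N}$.
For the last coupling take $R_D=1$ and $h_{iD}=\Delta_i\sigma_i^z$.

\medskip
\emph{Part (a).}--- Here $\ell_1=n^{O(1)}$, and $q=O(\log n)$ makes the
energy error in (\ref{trunc}) at most $\epsilon/2$. Dividing $H'$ by a factor
$n^{O(1)}$ enforces (\ref{norm}). Theorem~2, applied with precision
$n^{-O(1)}$, gives (\ref{dtime}).

\medskip
\emph{Part (b).}--- In this part all constants depend only on $M$ and $c$.
Now $\ell_1=O(N)$, and we take $q=O(N)$ large enough that all errors in
(\ref{trunc}) are at most $4^{-N}$. Then $\|R_k\|=O(1)$, so a constant
rescaling enforces (\ref{norm}).

To check (\ref{bind}), put each atom of $T$ in the lower eigenstate of
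$\Delta_i\sigma_i^z$. There $\langle\sigma_i^x\rangle=0$, so
$E(H')\le E(H'^{\,T})-|T|/c$. Thus (\ref{bind}) holds with constant $\eta$,
and $W=\mathrm{poly}(N)$. For $\epsilon\ge2^{-N}$, Theorem~2 gives time
$\mathrm{poly}(N,1/\epsilon)$. For smaller $\epsilon$, direct diagonalization
with $q=O(\log(1/\epsilon))$ already takes time $\mathrm{poly}(1/\epsilon)$.

Finally, apply (\ref{robust}) to $H'$ and $\psi'$, noting that
$\|\psi'\|_G^2=O(N)$. With (\ref{trunc}), this represents $\psi$ up to a
remainder of norm $O(W4^{-N})$. Expand the remainder in a product basis of
the atoms. The norms of its $2^N$ photonic coefficients sum to
$O(W2^{N/2}4^{-N})$. Including these terms in the average gives an exact
representation $\psi=\E[\chi\otimes\phi]$ with $\|\chi\|\le\mathrm{poly}(N)$.

The Schmidt coefficients between any set of atoms and the rest therefore sum
to at most $\mathrm{poly}(N)$. Twice the logarithm of this sum is the R\'enyi
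entropy of order $1/2$, which is an upper bound on the von Neumann entropy.
This proves Theorem~3.

\end{document}
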